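# On the Exact Approximation Threshold of a Smart Grid Cyber-Security Analysis Problem with Few Injection Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sou, Sandberg and Johansson showed that $l_1$ relaxation computes the security index exactly when the measurement matrix is totally unimodular. This covers power networks without injection measurements. This paper asks how much is lost when $r$ arbitrary rows are added to such a matrix. For every fixed $r\ge1$, the index can be estimated in polynomial time within a factor $\gamma_{r+2}+\varepsilon$, where $\gamma_p$ is the integrality gap of the standard relaxation of multiway cut with $p$ terminals. Under the Unique Games Conjecture, no factor below $\gamma_{r+2}$ is possible, even for power networks with $r$ protected injection measurements. The threshold is $12/11$ for one added row, and it is below $1.28$ for every $r$. The proof is based on Seymour's decomposition and on a rounding guarantee that does not deteriorate under recursion.

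**Index Terms:** State estimation, security index, total unimodularity, multiway cut, approximation algorithms.

## I. Introduction

The operator of a power network sees it through a state estimator, which is fed by remote meters. Coordinated changes to a few meter readings can mislead the estimator without raising an alarm [2]. The security index of a measurement [3] is the least number of readings that must be changed to falsify that measurement in this way. It tells the operator where protection is most needed.

Computing the index is NP-hard in general, although it reduces to a minimum cut problem in fully metered networks [4]. Sou, Sandberg and Johansson [1] found a tractable case which does not depend on graphs: if the measurement matrix is totally unimodular, one linear program (LP) gives the exact index. In a power network, their assumption excludes injection measurements. These are handled in [1], [5] by modifications which carry no general bound on the approximation ratio.

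This suggests measuring the distance of a matrix from the tractable case by the number of rows that violate the assumption. What is the price of one such row, and how does the price grow with their number? A single bus with neither load nor generation already contributes such a row.

This paper determines the price. A totally unimodular matrix with $r$ arbitrary additional rows has the same approximation threshold as multiway cut with $r+2$ terminals. The result of [1] corresponds to two terminals. One additional row makes the problem NP-hard and makes the error of $l_1$ relaxation unbounded. Nevertheless, an attack within a factor $12/11+\varepsilon$ of the sparsest one can still be found. The additional rows may be dense and may have arbitrarily large entries.

**Outline:** Section II recalls the model. Section III states the results, and Section IV relates them to earlier work. Section V proves the approximation guarantee. Section VI gives two examples. The reductions and the decomposition lemma are proved in the Appendix.

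## II. State Estimation and the Security Index

### A. Power network model

In the DC power flow model, the state is the vector $x\in\mathbb R^n$ of bus phase angles relative to a reference bus. The flow on a line is the angle difference across it divided by its reactance. The injection at a bus is the sum of the flows leaving it. The metered flows and injections form a vector $Hx$.

Adding a vector of the form $Hx$ to the readings leaves the estimation residual unchanged. The security index of measurement $k$, with a set $\mathcal I$ of protected measurements, is therefore the optimal value of

$$
\underset{x}{\text{minimize}}\ \ \|Hx\|_0\quad\text{subject to}\quad H(k,:)x=1,\quad H(\mathcal I,:)x=0, \tag{1}
$$

where $\|\cdot\|_0$ counts nonzero entries. Scaling rows of $H$ by nonzero numbers does not change this value.

### B. Matrices with few additional rows

A matrix is totally unimodular (TU) if all its square submatrices have determinant $0$ or $\pm1$. The main theorem of [1] states that, for TU $H$, every optimal basic feasible solution of the $l_1$ relaxation of (1), written in standard form, solves (1). In particular, (1) is then solvable in polynomial time.

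This paper considers

$$
H=\begin{bmatrix}A\\ C\end{bmatrix},\qquad A\in\mathbb R^{m\times n}\text{ TU},\qquad C\in\mathbb Q^{r\times n}. \tag{2}
$$

After row scaling, every power network with $r$ injection measurements has this form. A zero-injection bus is a protected row of $C$.

## III. Problem Statement and Main Result

### A. Problem statement

It is convenient to treat the target and the additional rows alike. For a TU matrix $A$, a matrix $G\in\mathbb Q^{q\times n}$ and a vector $g$ in the range of $G$, consider

$$
\underset{x}{\text{minimize}}\ \ \|Ax\|_0\quad\text{subject to}\quad Gx=g. \tag{3}
$$

This also describes attacks with prescribed effects on $q$ targets. The optimal value is denoted by OPT. To *estimate it within a factor* $\alpha$ means to output $\beta$ with $\mathrm{OPT}\le\beta\le\alpha\,\mathrm{OPT}$.

**Proposition 1.** *Let $\alpha\le2$. Problem (1) with $H$ as in (2) reduces to at most $2^r$ instances of (3) with $q=r+1$. The reduction preserves the factor $\alpha$, both for estimates and for feasible solutions.*

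### B. The multiway cut relaxation

In the multiway cut problem, a graph with weights $w\ge0$ and terminals $t_1,\dots,t_p$ is given. The vertices must be labeled with $1,\dots,p$ so that $t_i$ has label $i$. The weight of the edges whose ends have different labels is to be minimized. This is NP-hard for $p\ge3$ [6].

The CKR relaxation [7] maps each vertex $s$ to a point $y(s)$ of the probability simplex in $\mathbb R^p$, with $t_i$ mapped to the $i$th unit vector. It minimizes

$$
\sum_{ss'}w(ss')\,\tfrac12\|y(s)-y(s')\|_1. \tag{4}
$$

Let $\gamma_p$ be the supremum of the ratio between the optimal cut weight and the optimal value of (4). A *$\rho$-rounding* is a polynomial-time algorithm that finds a labeling of weight at most $\rho$ times the optimal value of (4). The following results are used.

- There is a deterministic $3/2$-rounding for every $p$ [7].
- $\gamma_3=12/11$, and there is a $12/11$-rounding for $p=3$ [8], [9].
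- There is a randomized $1.2787$-rounding for every $p$ [10], while $\lim_p\gamma_p\ge1.2325$ [11].
- Under the Unique Games Conjecture, it is NP-hard to estimate the optimal cut weight within $\gamma_p-\varepsilon$ [12].

### C. Statement of main result

**Theorem 1.** *Fix $q\ge2$ and $\varepsilon>0$.*

*(a) The optimal value of (3) can be estimated within a factor $\gamma_{q+1}+\varepsilon$ in deterministic polynomial time.*

*(b) Given a $\rho$-rounding for $q+1$ terminals, a feasible $x$ with $\|Ax\|_0\le(\rho+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

**Theorem 2.** *Fix $r\ge1$. Problem (1) is NP-hard for power networks whose only injection measurements are $r$ protected ones, each at a bus with three lines. Under the Unique Games Conjecture, it is NP-hard to estimate its value on these networks within $\gamma_{r+2}-\varepsilon$, for every $\varepsilon>0$.*

With Proposition 1, these theorems identify $\gamma_{r+2}$ as the approximation threshold of the security index for the matrices (2).

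*Remark 1.* For $r=1$, part (b) constructs an attack with the optimal factor $12/11+\varepsilon$. For larger $r$, the optimal factor is proved for the index itself, and attacks are constructed with the factor of the best available rounding, at most $1.2787+\varepsilon$. A randomized rounding is repeated so that its guarantee holds with high probability.

*Remark 2.* A proof of the Unique Games Conjecture has been announced in [13]. Theorem 1 does not depend on it.

## IV. Related Work

### A. Rationale of the assumption that $r$ is fixed

Every rational matrix has the form (2) for some $r$. Without a bound on $r$, no constant factor is attainable unless P = NP [14]. Protection matters as well. If the target is a row of $A$ and no row of $C$ is protected, then ignoring $C$ changes the index by at most $r$. A single protected row can change it by an arbitrarily large factor.

### B. Relationship with matroid based results

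The closest work on general TU matrices is that of Fomin, Golovach, Lokshtanov and Saurabh [15]. They use Seymour's decomposition [19] to span a set of terminal columns by the fewest other columns, in time exponential in the optimum. They also observe that their problem contains multiway cut, and Theorem 2 is a variant of this observation.

Low-rank perturbations of graphic matroids over the binary field are studied in [16], [17]. Integer programs with a transposed network matrix, a fixed number of additional rows and bounded subdeterminants are studied in [18]. None of these works gives an approximation guarantee for (3).

### C. Relationship with multiway cut results

The guarantees of [7]–[10] concern graphs with given terminals. There are two obstacles to extending them to (3).

The first is that a TU matrix decomposes into a tree of pieces of unbounded depth. A three-terminal problem arises at every level, and losing $12/11$ at each level gives no constant factor. Lemma 6 avoids this loss by approximating only the *excess* of the three-terminal cost over a bound that [1] computes exactly. Its rounding uses the thresholds of the ball cuts of [8], with a new analysis for penalized triangles. Lemma 7 then uses the integrality gap example of [8], [9] as a gadget inside the algorithm.

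The second is that $G$ is dense, so an approximate solution will in general violate $Gx=g$. Lemmas 8–10 keep the image under $G$ fixed. They rely on the cut counting theorem of Fung, Hariharan, Harvey and Panigrahi [21].

## V. Proof of the Main Result

### A. Definitions

**Definition 1.** A **system** is a finite set $E$ of nonzero vectors, with $a$ and $-a$ identified, whose coordinates in some basis of $\operatorname{span}E$ form a TU matrix. A **triangle** consists of three of its vectors with $a_1+a_2+a_3=0$ for suitable signs. A **link** is a triangle, a single vector or the empty set.

**Definition 2.** A **state** on $E$ with $d$ components is a linear map $X:\operatorname{span}E\to\mathbb R^d$. It is **scalar** if $d=1$. Its **zeros** are the vectors of $E$ on which it vanishes. The space of scalar states vanishing on all zeros of $X$ is denoted by $V(X)$. The state is **tight** if its values on $E$ lie in $\{0,\pm1\}^d$ and its components span $V(X)$. It is **full** on a link if the link is a triangle containing no zero of $X$.

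**Definition 3.** A system is **small** if its rank is at most five. It is **graphic** if its vectors are the edges of a connected graph and its scalar states are the potential differences. It is **cographic** if its vectors are the edges of a graph, its scalar states are the circulations, and every triangle is the set of edges at a vertex of degree three.

**Definition 4.** A **decomposition** of a system $E$ is a tree $\mathcal T$ with a **bag** $E_v$ at each node and a link in $E_v\cap E_{v'}$ at each edge $vv'$. Each bag is a small, graphic or cographic system, and the union of the bags is $E$. Any states on the bags that agree on all links must come from a unique state on $E$.

**Lemma 1.** *Every system of rank $n$ is contained in a system with the same span that has a decomposition with at most $n^2$ bags. The decomposition can be found in polynomial time.*

This is a form of Seymour's theorem, and it is derived in Appendix C. Each subtree of $\mathcal T$ is a decomposition of the union of its bags. A state on that union is called a state on the subtree.

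**Lemma 2.** *Let $X$ be a state on a system.*

*(a) $V(X)$ has a basis of tight scalar states whose values form a TU matrix. Together they form a tight state with the same zeros as $X$.*

*(b) A scalar state on a link that vanishes wherever $X$ does extends to a member of $V(X)$.*

*(c) If $X$ is tight, so is its restriction to any bag of a decomposition.*

*Proof.* (a) Extend a maximal independent set of zeros of $X$ to a basis contained in the system. The coordinates of the system in this basis form a TU matrix. Take the coordinate functions of the added vectors.

(b) If $X$ is not full on the link, the states in question form a space of dimension at most one, spanned by the components of $X$. Suppose $X$ is full. By parity, each basis state in (a) has a zero on the triangle. Their restrictions have no common zero, so they are not all proportional, and they span all scalar states on the triangle.

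(c) Let $x$ be a scalar state on the bag that vanishes wherever $X$ does. By (b), on each incident link it agrees with a member of $V(X)$. Use that member beyond the link. This extends $x$ to a member of $V(X)$, which is a combination of the components of $X$. ∎

Apply Lemma 1 to the nonzero rows of $A$ together with the unit vectors, and fix the resulting $E$ and $\mathcal T$. Assign each nonzero row of $A$ to one bag containing it. The **cost** of a state on a subtree is the number of rows assigned to that subtree on which the state does not vanish. A state on $\mathcal T$ is a matrix $X\in\mathbb R^{n\times d}$, and a scalar state $x$ has cost $\|Ax\|_0$.

### B. The cost of a branch

A **branch** is one of the two subtrees obtained by deleting an edge of $\mathcal T$. Its link is the link of that edge.

**Lemma 3.** *For a branch $K$ with link $Y$, there are numbers $\eta_K\ge0$ and $e_K(a)\ge\eta_K$, $a\in Y$, such that the least cost of extending a state $\xi$ from $Y$ to $K$ is*

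$$
\sum_{a\in Y:\ \xi(a)\ne0}e_K(a)\;+\;\eta_K\,[\xi\text{ is full on }Y].
$$

*The numbers $e_K(a)$, and optimal extensions of states that are not full, can be computed in polynomial time.*

*Proof.* By Lemma 2(b), an extension of $\xi$ can be converted, at no greater cost, into an extension of any state with the same zeros on $Y$. Hence the least cost depends only on these zeros. If $\xi$ is nonzero and not full, finding it is an instance of (1) with a TU matrix, which [1] solves. This settles the case $|Y|\le1$, with $\eta_K=0$.

Let $Y=\{a_1,a_2,a_3\}$. A state has *type $i$* if $a_i$ is its only zero on $Y$. Let $c_i$ be the least cost of a state of type $i$, let $c_*$ be the least cost of a full state, and put $h=(c_1+c_2+c_3)/2$. Two states of different types form the components of a full state. Thus $c_*\le c_i+c_j$ for $i\ne j$.

Next, take an optimal full state $X$ with a maximal set of zeros. No nonzero member of $V(X)$ vanishes on $Y$, since subtracting multiples of it from the components of $X$ would create another zero. Hence $\dim V(X)=2$. By Lemma 2(a), $X$ may be taken tight, with values forming a TU matrix with two columns.

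The nonzero rows of such a matrix have at most three directions. These must be the directions of $X(a_1)$, $X(a_2)$ and $X(a_3)$. Composing $X$ with a nonzero functional that annihilates $X(a_i)$ gives a scalar state of type $i$. Each row counted by $X$ is counted by exactly two of these three states. Therefore

$$
c_*\ge h. \tag{5}
$$

Now put $e_K(a_i)=h-c_i$ and $\eta_K=c_*-h$. For distinct $i,j,l$, it holds that $e_K(a_j)+e_K(a_l)=c_i$ and $\eta_K\le c_j+c_l-h=e_K(a_i)$. ∎

The number $\eta_K$ is the **excess** of $K$. A **certificate** for a branch with a triangle link is a full state of cost $h+u_K$, where

$$
\tfrac23u_K\le\eta_K\le u_K\le\min_{a\in Y}e_K(a). \tag{6}
$$

Only its zeros need to be stored. For other branches, put $u_K=0$.

A **region** consists of a node $v$ and some of the components of $\mathcal T-v$, called its branches. Suppose that these have certificates. For $a\in E_v$, let $w(a)$ be the number of rows $\pm a$ assigned to $v$, plus the *shares* $e_K(a)$ of the branches of the region whose links contain $a$. For a state $X$ on $E_v$, define

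$$
w(X)=\sum_{X(a)\ne0}w(a),\qquad u(X)=\sum_{K:\ X\text{ full on the link of }K}u_K,
$$

$$
f^+(X)=w(X)+u(X),\qquad f^-(X)=w(X)+\tfrac23u(X). \tag{7}
$$

By Lemma 3, every extension of $X$ to the region costs at least $f^-(X)$. Lemma 3 and the certificates provide a **computed extension** of cost at most $f^+(X)$. Since $u(X)\le w(X)/3$ by (6),

$$
f^+(X)\le\tfrac{12}{11}f^-(X). \tag{8}
$$

The next lemma treats cographic bags. Its parameters are a number $\tau>0$, a boundary $\partial\subseteq E_v$, and a set $Z\subseteq E_v$ on which states must vanish. A state on $E_v$ is **negligible** if each of its components is a linear combination of scalar states $x$ with $x(\partial)=0$ and $w(x)\le2\tau$.

**Lemma 4.** *Fix $d$ and $R$. Let $E_v$ be cographic and $|\partial|\le R$. A list of states with the following property can be computed in polynomial time. For every tight $X^\star$ with $d$ components, $X^\star(Z)=0$ and $w(X^\star)\le R\tau$, there is a listed $X$ such that $X(Z)=0$, $f^+(X)\le f^+(X^\star)$ and $X-X^\star$ is negligible.*

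*Proof.* Let $\Gamma$ be the graph formed by the edges on which $X^\star$ is nonzero. It has no vertex of degree one, and by tightness its cycle space has dimension at most $d$. So at most $6d$ of its edges meet vertices of degree three or more.

*Pin* these edges, the edges of $\Gamma$ in $\partial$, and one edge in each component that is a cycle. The other edges of $\Gamma$ form disjoint paths. Pin at most $R$ further edges so that each remaining path weighs at most $\tau$. There are boundedly many pinned edges and paths, and each carries a constant flow in $\{0,\pm1\}^d$.

Enumerate the pinned edges, the ends of the paths and all these flows. Route the flow of each path along a shortest path between its ends that avoids $\partial\cup Z$. List the result if it is a circulation. For the correct choice, the result $X$ vanishes on $Z$. Each new path differs from the old one by a circulation of weight at most $2\tau$ that avoids $\partial$. Thus $X-X^\star$ is negligible.

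The pinned edges and new paths form a multigraph of weight at most $w(X^\star)$, with the same degree parities as $\Gamma$. Suppose $X$ is full on the link of $K$ and $X^\star$ is not. This link consists of the three edges at a vertex, whose degree in $\Gamma$ is zero or two. So one of these edges, say $a$, occurs at least twice in the multigraph. The weight of the surplus copy includes the share $e_K(a)\ge u_K$. Different branches have separate shares, and hence $f^+(X)\le w(X^\star)+u(X^\star)$. ∎

For graphic bags, the following notion is used. A **penalized graph** has edge weights $w$ and a family of triangles $\Delta$ with penalties $u_\Delta\ge0$. Each edge must weigh at least the total penalty of the triangles containing it. For a vertex labeling, $f^\pm$ is defined as in (7), using the weight of the edges with two labels and the penalty of the triangles with three labels. By (6), a graphic bag is a penalized graph.

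**Lemma 5.** *Let a penalized graph have terminals $t_1,t_2,t_3$. Suppose each cut separating $t_i$ from the other two terminals weighs at least $c_i$, and put $h=(c_1+c_2+c_3)/2$. For $y$ feasible in (4), let $\mu_i$ be the median of $y_i$ on the vertices of $\Delta$, and put*

$$
\kappa_\Delta=\max\{0,\,1-\mu_1-\mu_2-\mu_3\}.
$$

*Let $L$ be the minimum over $y$ of (4) plus $\frac23\sum_\Delta u_\Delta\kappa_\Delta$. Then $L\le f^-$ for every labeling with labels $1,2,3$ that gives $t_i$ label $i$. Such a labeling with*

$$
f^+-h\le\tfrac32(L-h) \tag{9}
$$

*can be found in polynomial time.*

*Proof.* The perimeter of $\Delta$ in the metric of (4) is $\sum_i(\max y_i-\min y_i)$, with extrema taken over its vertices. The maxima, medians and minima add up to three. So the perimeter plus $\kappa_\Delta$ is the larger of the perimeter and $2\sum_i\max y_i-2$, which is convex. Since the edge weights dominate the penalties, $L$ is the value of an LP. At a labeling, $\kappa_\Delta$ is one if $\Delta$ has three labels and zero otherwise. Thus $L\le f^-$.

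Take an optimal $y$. Choose $\sigma$ uniformly in $[0,1]$, and let $\lambda$ be one of

$$
\tfrac13(2-2\sigma,\ 1+\sigma,\ \sigma),\qquad \tfrac13(2-2\sigma,\ \sigma,\ 1+\sigma),
$$

with equal probability. Each $\lambda_i$ is uniform in $[0,2/3]$, and $\sum_i\lambda_i=1$. Put $S_i=\{s:y_i(s)>\lambda_i\}$ and $J(s)=\{i:s\in S_i\}$. Almost surely every $J(s)$ is nonempty and $J(t_i)=\{i\}$. Order $\{1,2,3\}$ uniformly at random, and label $s$ with the first element of $J(s)$.

*Step 1: fixed $\lambda$.* Two nonempty sets $J,J'$ receive different labels with probability

$$
|J\triangle J'|/|J\cup J'|\le\tfrac12|J\triangle J'|.
$$

Split off the weight $u_\Delta$ from each edge of each triangle $\Delta$. These weights and the penalty contribute $2u_\Delta(n_\Delta-1)$ to $f^+$, where $n_\Delta$ is the number of labels on $\Delta$.

Let $\nu$ be the number of sets $S_i$ that split $\Delta$. Let $M_\Delta$ be the set of indices $i$ for which $S_i$ contains at least two vertices of $\Delta$. If $M_\Delta\ne\emptyset$, then $n_\Delta-1$ is at most the number of vertices whose label differs from the first element of $M_\Delta$. Hence

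$$
\mathbb E[2(n_\Delta-1)]\le\sum_{s\in\Delta}|J(s)\triangle M_\Delta|=\nu.
$$

If $M_\Delta=\emptyset$, the three sets $J(s)$ are distinct singletons, and $2(n_\Delta-1)=4=\nu+1$. A set that splits $\Delta$ cuts two of its edges. Writing $\operatorname{cut}(S)$ for the weight of the edges leaving $S$, it follows that

$$
\mathbb E[f^+\mid\lambda]\le\tfrac12\sum_i\operatorname{cut}(S_i)+\sum_\Delta u_\Delta[M_\Delta=\emptyset]. \tag{10}
$$

*Step 2: $\Pr[M_\Delta=\emptyset]\le\kappa_\Delta$.* This event means that $\lambda_i\ge\mu_i$ for all $i$. For the first form of $\lambda$, it reads

$$
\max\{3\mu_2-1,\ 3\mu_3\}\le\sigma\le1-\tfrac32\mu_1.
$$

For the second form, $\mu_2$ and $\mu_3$ are exchanged. Put $\mu=\mu_1+\mu_2+\mu_3$. Averaging the two lower bounds shows that a nonempty interval has length at most $\frac32(1-\mu)$. So if only one interval is nonempty, the probability is at most $\frac34(1-\mu)$. If both are nonempty, their lengths are at most $1-\frac32\mu_1-3\mu_3$ and $1-\frac32\mu_1-3\mu_2$. The probability is then at most $1-\frac32\mu\le1-\mu$.

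*Step 3: the cuts.* The integral of $\operatorname{cut}(S_i)$ over thresholds in $[0,1]$ is $\sum w(ss')|y_i(s)-y_i(s')|$. Thresholds in $(2/3,1)$ contribute at least $c_i/3$. Therefore

$$
\mathbb E[\operatorname{cut}(S_i)]\le\tfrac32\sum_{ss'}w(ss')|y_i(s)-y_i(s')|-\tfrac12c_i.
$$

Substituting Steps 2 and 3 in (10) gives $\mathbb E[f^+]\le\frac32L-\frac12h$. There are only polynomially many outcomes, and the best one satisfies (9). ∎

**Lemma 6.** *Certificates for all branches can be computed in polynomial time.*

*Proof.* Process the branches in order of size. Let $K$ have a triangle link $Y$, and view $K$ as a region around its node $v$ at that link. Use the notation of Lemma 3.

Among the scalar states of type $i$ on $E_v$, the weight $w$ is minimized by one with values in $\{0,\pm1\}$, by Lemma 2(a). Such a state is full on no triangle. By Lemma 3, this minimum is therefore $c_i$. The proof of (5), applied to $E_v$ with weights $w$, now shows that $w(X)\ge h$ whenever $X$ is full on $Y$.

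Let $X^\star$ be the restriction to $E_v$ of the tight optimal full state from Lemma 3. It is tight, it has two components, and $f^-(X^\star)\le h+\eta_K$. It suffices to find a state $X$ on $E_v$ that is full on $Y$ and satisfies

$$
f^+(X)\le h+\tfrac32\eta_K. \tag{11}
$$

Indeed, the cheaper of its computed extension and a full state of cost at most $\min_{i\ne j}(c_i+c_j)$ then satisfies (6).

Since $w(X^\star)\ge h$, it holds that $f^+(X^\star)-h\le\frac32(f^-(X^\star)-h)$. So $X^\star$ itself satisfies (11). If the bag is small, a suitable $X$ is found by enumerating the states with values in $\{0,\pm1\}^2$. If it is cographic, apply Lemma 4 with $\partial=Y$, $Z=\emptyset$ and $\tau$ larger than the total weight.

If the bag is graphic, let $t_i$ be the vertex of $Y$ opposite to $a_i$. Cuts isolating $t_i$ have type $i$, so they weigh at least $c_i$. The potential of $X^\star$ takes distinct values at the three terminals. Give label $i$ to the vertices with the potential of $t_i$, and label $1$ to all other vertices. This labeling has $f^-\le f^-(X^\star)\le h+\eta_K$. Lemma 5 then gives a labeling that satisfies (11) when its labels are read as potentials. ∎

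The next lemma shows that the remaining uncertainty in the excesses causes no further loss, for any number of terminals.

**Lemma 7.** *Fix $p\ge3$, $\delta>0$ and a rational $\rho\ge\gamma_p$. In a penalized graph, let some vertices have prescribed labels from $1,\dots,p$, and let some disjoint sets of other vertices be required to have one label each. A number $\beta\le(1+\delta)\rho\min f^-$ can be computed in polynomial time such that some admissible labeling has $f^+\le\beta$. The minimum is over admissible labelings. Given a $\rho$-rounding, such a labeling can be found.*

*Proof.* Since $\gamma_3=12/11$, for every $\delta'>0$ there is a three-terminal graph with optimal cut weight $4$ and CKR value at most $11/3+\delta'$. Let $c_i$ be the weights of its minimum isolating cuts. Lemma 5 without penalties gives $h\le3+3\delta'$. Also $c_i+c_j\ge4$ for $i\ne j$. These inequalities imply $|c_i-2|\le6\delta'$. Taking $\delta'$ small and rescaling gives a fixed gadget with three properties:

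- its minimum isolating cuts weigh between $2$ and $2(1+\delta)$;
- its optimal three-way cut weighs at least $4$;
- its CKR value is at most $\frac{11}{3}(1+\delta)$.

For each $\Delta$, subtract $u_\Delta$ from the weights of its edges. Attach a copy of the gadget, scaled by $u_\Delta$, with its terminals at the vertices of $\Delta$. Merge the vertices with prescribed label $i$ into terminal $i$, adding an isolated terminal if there are none. Merge each of the required sets into one vertex. This gives a multiway cut instance with $p$ terminals.

In any labeling, a gadget pays at least $2u_\Delta$ if $\Delta$ has two labels, and at least $4u_\Delta$ if it has three. So the cut weight is at least $f^+$.

Conversely, an admissible labeling extends to a feasible point of (4). In each gadget, use a constant label, a minimum isolating cut or the optimal CKR solution, according to whether $\Delta$ has one, two or three labels. Since $3+\frac23=\frac{11}3$, the value is at most $(1+\delta)f^-$. Now let $\beta$ be $\rho$ times the CKR value of the instance. ∎

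### C. Preserving the additional rows

The following is the counterpart of Lemma 4 for graphic bags, with the same $\tau$, $\partial$ and $Z$.

Raise the weight of each edge in $\partial\cup Z$ by $2\tau$. Put two vertices in the same **class** if no cut of raised weight at most $\tau$ separates them. The **pattern** of a labeling records, for each class, one of two things. If the class has a single label, it records only that fact and not the label. Otherwise, it records the labels of all vertices of the class.

Given $\pi_1,\dots,\pi_{d+1}\in\{-d,\dots,d\}^d$, a labeling $\ell$ defines the state with potential $s\mapsto\pi_{\ell(s)}$.

**Lemma 8.** *Fix $d$ and $R$. Let $E_v$ be graphic and $|\partial|\le R$.*

*(a) Labelings with the same pattern cut the same edges of $Z$. For fixed $\pi$, the difference of their states is negligible.*

*(b) A list of patterns with the following property can be computed in polynomial time. Every tight $X^\star$ with $d$ components, $X^\star(Z)=0$ and $w(X^\star)\le R\tau$ is the state of a labeling that has a listed pattern and the same value of $f^-$.*

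*Proof.* (a) No cut of raised weight at most $\tau$ contains an edge of $\partial\cup Z$. So these edges lie inside classes, which proves the first assertion.

The two potentials differ by a function that is constant on each class. The classes are the components of a Gomory–Hu tree [22] after its edges of weight at most $\tau$ are deleted. Thus the complement of a class is a disjoint union of sides of cuts of raised weight at most $\tau$. Hence the indicator function of a class is the potential of a negligible state.

(b) By tightness, the zeros of $X^\star$ form a spanning subgraph with at most $d+1$ components. Label the vertices by these components. This preserves $f^-$. Since the graph is connected, the potential can be translated into $\{-d,\dots,d\}^d$.

The vertices with any one label form a set whose cut has raised weight at most $3R\tau$. Regard each of these sets as a labeling with two labels. Their $d+1$ patterns determine the pattern of the whole labeling. It is therefore enough to list the patterns of all sets whose cuts have raised weight at most $3R\tau$.

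The cut counting theorem [21, Theorem 1.6] states the following. Let $F$ be a set of edges in a graph with $N$ vertices, such that every cut containing an edge of $F$ weighs at least $\tau$. Then, for $\alpha\ge1$, the cuts of weight at most $\alpha\tau$ have at most $N^{2\alpha}$ distinct intersections with $F$.

Apply it with $F$ consisting of new edges of weight $\tau/N^2$ between all pairs in the same class. These add at most $\tau$ to any cut. Thus, for fixed $\alpha$, cuts of raised weight at most $\alpha\tau$ split the classes in polynomially many ways, if the two parts of each class are left unordered.

Suppose $S$ and $S'$ give the same unordered splitting. On each split class, $S'$ equals either $S$ or its complement. The splitting given by $S\cap S'$ tells which, and the cut of $S\cap S'$ has raised weight at most $6R\tau$. So the number of patterns is polynomial as well.

To list them, add the vertices one at a time and maintain the attainable patterns on the vertices added so far. Each has at most three continuations. A continuation is tested by one minimum cut computation, after the unsplit classes are merged and the vertices of split classes are fixed to their sides. There are never more partial patterns than complete ones. ∎

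For the rest of this subsection, fix $\delta>0$ and a rational $\rho\ge\gamma_{q+1}$ with $(1+\delta)\rho\le2$. Assume that

$$
Gx=0\quad\text{whenever}\quad\|Ax\|_0\le4\tau. \tag{12}
$$

This assumption is removed in Section V-D.

Two states on a subtree are **equivalent** if they agree on all links leaving it and their difference, extended by zero, is annihilated by $G$. Replacing part of a state $X$ on $\mathcal T$ by an equivalent part leaves $GX$ unchanged. By (12), two states that agree on those links are equivalent whenever their costs add up to at most $4\tau$.

A **candidate** on a subtree is a pair $(X,\beta)$ such that some state equivalent to $X$ costs at most $\beta$. It **represents** $X^\star$ if $X$ is equivalent to $X^\star$ on the subtree and $\beta$ is at most $(1+\delta)\rho$ times the cost of $X^\star$ there. Candidates on adjacent disjoint subtrees that agree on the common link can be joined, adding their values of $\beta$.

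**Lemma 9.** *Fix $R$, and consider a region whose outgoing links contain at most $R$ vectors. A list of candidates on the region with the following property can be computed in polynomial time. It represents every tight state $X^\star$ on $\mathcal T$ with $q$ components that costs at most $R\tau$ on the region and at most $\tau$ on each of its branches. Given a $\rho$-rounding, each listed $X$ itself costs at most $\beta$.*

*Proof.* Let $\partial$ be the union of the outgoing links. For each branch $K$ of the region, put a vector $a$ of its link in $Z$ if every state on $K$ that is nonzero at $a$ costs more than $\tau$. This is decided by Lemma 3. Clearly $X^\star(Z)=0$.

Define a linear extension operator $\Lambda$ from $E_v$ to the region as follows. On a branch with an empty link, use zero. For a single vector, use multiples of one optimal extension. For a triangle with $c_1\le c_2\le c_3$, use linear combinations of fixed optimal extensions of types $1$ and $2$. In the last case, the cost is $c_1$ for type $1$, $c_2$ for type $2$, and at most $c_1+c_2\le2\min\{c_3,h\}$ otherwise. Hence $\Lambda X$ always costs at most $2w(X)$.

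If $X(Z)=0$, then $\Lambda X$ and the computed extension of $X$ each cost at most $2\tau$ on every branch. This is immediate unless the link is a triangle on which $X$ is nonzero. If $X(a_1)\ne0$, then $a_1\notin Z$ gives $c_2\le\tau$, and both extensions cost at most $c_1+c_2$. Otherwise $X$ has type $1$, and both cost $c_1\le\tau$.

Applying (12) branch by branch, these two extensions are equivalent. In the same way, $X^\star$ is equivalent to $\Lambda(X^\star|_{E_v})$. Moreover, if $x(\partial)=0$ and $w(x)\le2\tau$, then $\Lambda x$ costs at most $4\tau$ and is equivalent to zero. By linearity, states that vanish on $Z$ and have a negligible difference have equivalent computed extensions.

The restriction $X^\star|_{E_v}$ is tight by Lemma 2(c). Its value of $f^-$, and hence of $w$, is at most the cost of $X^\star$ on the region.

For a small bag, take all states with values in $\{0,\pm1\}^q$. For a cographic bag, take the states of Lemma 4. In both cases, list their computed extensions with $\beta=f^+$. One of these represents $X^\star$, by (8) and $\rho\ge\gamma_{q+1}\ge12/11$.

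For a graphic bag, go through all choices of $\pi$ and all patterns from Lemma 8 that cut no edge of $Z$. Having a given pattern is a constraint of the kind allowed in Lemma 7, with $p=q+1$. Take $\beta$ from that lemma. Let $X$ be the computed extension of the state of any labeling with the pattern. All such labelings give equivalent extensions by Lemma 8(a), so $(X,\beta)$ is a candidate. By Lemma 8(b), one of these candidates represents $X^\star$. If a $\rho$-rounding is given, use the labeling that it finds. ∎

**Lemma 10.** *Fix $R$. A list of candidates on $\mathcal T$ that represents every tight state with $q$ components and cost at most $R\tau$ can be computed in polynomial time. Given a $\rho$-rounding, each listed $X$ itself costs at most $\beta$.*

*Proof.* Let $X^\star$ be such a state, and root $\mathcal T$. Repeatedly mark a lowest node whose remaining subtree has cost greater than $\tau$, and set that subtree aside. This marks at most $R$ nodes. Also mark the root and all lowest common ancestors of marked nodes. There are at most $2R+2$ marked nodes, and $X^\star$ costs at most $\tau$ on each component left by their removal.

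The *core* is the smallest subtree containing the marked nodes. Its unmarked nodes have degree two in the core and form at most $2R+1$ paths. Give each core node the region consisting of itself and its adjacent branches outside the core. These regions partition $\mathcal T$, and Lemma 9 applies to each of them with $6R+3$ in place of $R$.

Enumerate the set of marked nodes. Enumerate also the values of $X^\star$ on the links of the core edges at marked nodes, and one candidate with these values for each marked node. There are polynomially many choices.

On each path of unmarked core nodes, select one candidate per node. Neighboring candidates must agree on their common link, and the enumerated values must be taken at both ends. Among such selections, minimize the sum of the values $\beta$. This is a shortest path problem. Join all selected candidates and list the result.

Consider the correct enumeration, in which the candidates at marked nodes represent $X^\star$. On the union of the regions along a path, $X^\star$ has some cost $c\le\tau$. The candidates representing $X^\star$ form a feasible selection, so the minimum is at most $(1+\delta)\rho c\le2\tau$. The selected state is thus equivalent to a state of cost at most $2\tau$ that agrees with $X^\star$ at both ends. By (12), it is equivalent to $X^\star$. Hence the joined candidate represents $X^\star$. ∎

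### D. Proof of Theorem 1

Let $\tau$ run through $\frac18,\frac14,\frac12,\dots$, up to the first value that is at least $m$. For each $\tau$, a subspace $W_\tau\subseteq\mathbb R^q$ is constructed with two properties:

1. $Gx\in W_\tau$ whenever $\|Ax\|_0\le4\tau$.
2. $W_\tau$ is spanned by the images under $G$ of at most $q$ known vectors, called generators, each of cost at most $8\tau$.

Start with $W_{1/8}=G(\ker A)$, whose generators cost nothing. Given $W_\tau$, let $G_\tau$ be $G$ followed by a projection with kernel $W_\tau$. By property 1, $G_\tau$ satisfies (12).

Apply Lemma 10 to $G_\tau$ with $R=8$, $\delta=1/3$ and the deterministic $3/2$-rounding. Let $W_{2\tau}$ be spanned by $W_\tau$ and the columns of $GX$, over all listed $X$ of cost at most $16\tau$. Selecting a basis gives property 2.

For property 1, let $\|Ax\|_0\le8\tau$. By Lemma 2(a), $x$ is a combination of tight scalar states of cost at most $8\tau$. Each of these, padded with zero components, is represented by a listed state of cost at most $16\tau$ with the same image modulo $W_\tau$. Hence $Gx\in W_{2\tau}$.

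Now fix a small $\delta>0$. For part (a), fix a rational $\rho\in[\gamma_{q+1},\gamma_{q+1}+\delta]$. For part (b), it may be assumed that $\rho$ is rational and at most $3/2$. For every $\tau$, apply Lemma 10 to $G_\tau$ with $R=\lceil q/\delta\rceil$. Whenever a candidate $(X,\beta)$ satisfies

$$
g\in\operatorname{range}(GX)+W_\tau, \tag{13}
$$

record $\beta$ plus the total cost of the generators of $W_\tau$. Output the smallest record.

Condition (13) also holds for the equivalent state of cost at most $\beta$. A combination of its components and the generators is then feasible in (3). So every record is at least OPT. In part (b), this feasible vector is obtained explicitly.

Conversely, let $x^\star$ be an optimal solution with a maximal set of zeros in $E$. Then $G$ is injective on $V(x^\star)$. Otherwise, subtracting a multiple of a kernel vector would preserve feasibility and create another zero. Thus $\dim V(x^\star)\le q$. By Lemma 2(a), there is a tight $X^\star$ with $q$ components and cost OPT such that $g\in\operatorname{range}(GX^\star)$.

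Take the smallest $\tau$ with $R\tau\ge\mathrm{OPT}$. A listed candidate represents $X^\star$, and it satisfies (13). If $\tau=1/8$, the generators cost nothing. Otherwise $\tau<2\,\mathrm{OPT}/R$, and they cost at most $8q\tau\le16\delta\,\mathrm{OPT}$. The output is therefore at most

$$
\big((1+\delta)\rho+16\delta\big)\mathrm{OPT}.
$$

Choosing $\delta$ small enough proves both parts. ∎

## VI. Demonstration

Two examples show how sharply the situation of [1] changes with one additional row. Both can be checked by hand, and no numerical experiments are reported.

*Failure of $l_1$ relaxation.* Let the rows of $A$ measure $x_1$, $x_2$ and $N$ copies of $x_3$. Let the target be $x_1$, and add the protected row $x_1-x_2-2Nx_3$. The security index is $2$, attained at $(1,1,0)$. The $l_1$ relaxation minimizes $1+|x_2|+N|x_3|$ subject to $x_2+2Nx_3=1$. Its unique solution is $(1,0,1/(2N))$, which changes $N+1$ measurements. For $\varepsilon<1/3$, Theorem 1 returns an optimal attack, because $2(12/11+\varepsilon)<3$.

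*Subdeterminants at most two.* Take the transposed incidence matrix of a graph with terminals $t_1,t_2,t_3$ and an added target edge $t_1t_3$. Add the protected row $x(t_1)-2x(t_2)+x(t_3)$. This row is the sum of two incidence rows, so every subdeterminant has absolute value at most two. The constraints force the three terminal values to be distinct. As in Appendix B, the index is one plus the minimum three-way cut. Thus the polynomial-time solvability in [1] does not extend to subdeterminants bounded by two, unless P = NP.

## VII. Conclusion

The exact solvability of the security index problem for TU matrices is the first case of a correspondence with multiway cut, in which each additional row counts as one more terminal. The approximation threshold moves from $1$ to $12/11$ with the first row and stays below $1.28$. General TU matrices with dense additional rows are no harder to approximate than power networks with protected injections at buses of degree three.

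The degree of the polynomial in Theorem 1 depends on $q$ and $\varepsilon$. Whether this dependence can be removed is left open.

## Appendix

### A. Proof of Proposition 1

Enumerate the sets $\mathcal J$ of rows of $C$ that contain all its protected rows. Discard $\mathcal J$ if the equations $H(k,:)x=1$ and $H(\mathcal I\cup\mathcal J,:)x=0$ are inconsistent.

Otherwise, form (3) with the constraints $H(k,:)x=1$ and $H(\mathcal J,:)x=0$, padded with zero rows to $r+1$ equations. Repeat each protected row of $A$ exactly $2m+1$ times, which preserves total unimodularity. The optimum is at most $m$, so every solution within a factor two respects the protection.

The value of such a solution, plus $r-|\mathcal J|$, bounds its objective value in (1) from above. If $\mathcal J$ is the set of rows of $C$ that vanish at an optimal attack, the optimum of (3) plus $r-|\mathcal J|$ equals the security index. Taking the best $\mathcal J$ therefore preserves the factor $\alpha$. ∎

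### B. Proof of Theorem 2

Take a multiway cut instance with $p=r+2$ terminals and $M$ edges. Its weights may be assumed to be polynomially bounded integers. To see this, let $U>0$ be the weight of a $2$-approximate cut, and replace each weight $w$ by $\lceil N\min\{w,U\}/U\rceil$. Capping at $U$ preserves the optimum. After scaling, the optimum is at least $N/2$, and rounding adds at most $M$. With $N$ a large multiple of $M$, the relative error is arbitrarily small.

Turn each edge into as many parallel metered lines as its weight. Add a metered line from $t_1$ to $t_p$ as the target. For $1<j<p$, add a bus $b_j$ with lines to $t_{j-1}$, $t_j$ and $t_{j+1}$. Meter and protect the line $b_jt_j$ and the injection at $b_j$. Leave the other two lines unmetered. The reactances are arbitrary positive rationals.

The protected measurements force $x(b_j)=x(t_j)$. They also force $x(t_{j+1})-x(t_j)$ to be a fixed positive multiple of $x(t_j)-x(t_{j-1})$. With the target constraint, this determines the terminal angles up to a common shift and makes them pairwise distinct. Hence the attacked lines of the original graph separate all terminals.

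Conversely, any labeling gives a feasible attack, in which each vertex takes the angle of its terminal. So the security index is one plus the optimal multiway cut weight. NP-hardness follows from [6]. The additive one is an arbitrarily small fraction of the optimum, so the approximation bound follows from [12]. ∎

### C. Proof of Lemma 1

Similar decomposition trees appear in [15], [20]. Three standard facts are used.

- A regular matroid that is not graphic, cographic or the rank-five matroid $R_{10}$ is a 1-, 2- or 3-sum of two regular matroids [19]. The sum, or the representing graph, can be found in polynomial time [23].
- A TU representation of a regular matroid is unique up to signs and change of basis [24].
- Suppose two systems share a link, and their spans intersect exactly in its span. Then their union is a system, and it represents their generalized parallel connection [24], [25].

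Consider a bag $E'$ of rank $n'\ge6$ whose matroid is neither graphic nor cographic. By these facts, $E'\subseteq E_1\cup E_2$ for two systems in $\operatorname{span}E'$, where $Y=E_1\cap E_2$ is a link spanning $\operatorname{span}E_1\cap\operatorname{span}E_2$. Each part of a 1-, 2- or 3-sum contains at least one, two or four vectors of $E'$, respectively. Since $E'$ has no zero or parallel vectors, each part has rank greater than that of $Y$. So the ranks satisfy $n_1,n_2<n'$ and $n_1+n_2\le n'+2$.

If the matroid of $E'$ is cographic, represent it by a connected graph. This graph is 3-edge-connected, and the triangles of $E'$ are its three-edge cuts. If such a cut is not the set of edges at a vertex of degree three, then counting degrees shows that both sides contain a cycle. Shrinking either side to a vertex gives systems $E_1,E_2$ with the properties above, with the cut as their link.

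Start with one bag, and repeatedly replace a bag $E'$ by two adjacent bags $E_1,E_2$ in one of these ways. Each earlier link in $E'$ lies in one of the two. Indeed, two vectors of a triangle lie in the same part, say $E_1$. If the third is in $E_2$, then it is in $E_2\cap\operatorname{span}Y=Y\subseteq E_1$. So the earlier tree edges can be reattached.

States on $E_1$ and $E_2$ that agree on $Y$ combine uniquely, which preserves the last requirement of Definition 4. The union of all bags is a system by the third fact, applied one bag at a time along the tree. Finally,

$$
n_1^2+n_2^2\le(n'-1)^2+9\le n'^2,
$$

so the process ends with at most $n^2$ bags. ∎
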